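\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BMO}{\mathrm{BMO}}

\begin{document}

\title{A short proof of the optimality condition for a constrained\\ problem under quadratic $g$-expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. This paper gives a short proof of the necessary condition of Luo, Schied and Xue for a constrained robust optimization problem governed by quadratic backward stochastic differential equations (BSDEs). One computation with It\^o's formula expands a quadratic $g$-expectation to first order, with an explicit error bound. The multipliers are then found by separating two convex sets in the plane. The proof needs no variational equation, no change of measure and no variational principle. It also gives the sign of the constraint multiplier, complementary slackness and positivity of the cost multiplier. These additions are applied to partial hedging and randomized testing with nonconvex generators.

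\medskip
\textbf{AMS subject classifications.} 93E20, 60H10, 49K45

\section{Introduction}

An agent who is unsure of the market model may judge a claim $\xi$ by its worst penalized expected cost over a family of priors. In a Brownian setting, many such criteria, including the entropic one, are $g$-expectations in the sense of Peng \cite{Peng} with generators of quadratic growth \cite{MY}. Adding a budget constraint leads to the problem
\begin{equation}\label{intro}
\inf\big\{\cE_f[h(\xi)+\alpha\cE_g[\xi]]\ :\ X\le\xi\le Y,\ \cE_g[\xi]\le\pi_0\big\}.
\end{equation}

For Lipschitz generators, problems of this type have been treated by perturbing the terminal value. El Karoui, Peng and Quenez \cite{EPQ01} did so in a convex setting. Ji and Peng \cite{JP} removed convexity by means of Ekeland's variational principle, and Ji and Zhou \cite{JZ} proved a Neyman--Pearson lemma for $g$-probabilities. Luo, Schied and Xue \cite{LSX} extended the method to quadratic generators. Their main result \cite[Theorem 2.7]{LSX} says that a minimizer of \eqref{intro} equals $X$ or $Y$ according to the sign of a combination of two adjoint processes.

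The proof in \cite{LSX}, which is the only one we know of, has two substantial parts. First, difference quotients of solutions are shown to converge in $\mathcal S^\infty\times\BMO$ to the solution of a variational BSDE. This uses a different probability measure for each perturbation, energy inequalities, and a uniform comparison of the BMO norms under these measures. Second, Ekeland's principle produces approximate multipliers, and a further stability argument for the variational BSDE is needed to pass to the limit. Differentiability of quadratic BSDEs had been studied earlier by Ankirchner, Imkeller and dos Reis \cite{AIR} and by Briand and Confortola \cite{BC}. Their arguments rest on reverse H\"older inequalities and moment estimates for BSDEs with unbounded coefficients, so an appeal to them would only move the work elsewhere.

In this paper, we replace both parts. Let $u$ be the difference between a perturbed and an unperturbed solution, and let $\Gamma$ be the adjoint process of the unperturbed one. Our observation is that
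\begin{equation}\label{idea}
\Gamma(t)\,\frac{e^{\pm k(t)u(t)}-1}{k(t)}\quad\text{are submartingales}
\end{equation}
for an explicit deterministic function $k$. Comparing times $0$ and $T$ gives
\[
\big|\cE_g[\xi+\eta]-\cE_g[\xi]-E[\Gamma(T)\eta]\big|\le K E[\Gamma(T)\eta^2]
\]
for small $\eta$, with $K=k(T)$. No norm of the difference of the two solutions has to be estimated. Once this expansion is available, the multiplier rule is a statement about convex sets in $\R^2$. From the theory of quadratic BSDEs we use only well-posedness, which is needed to state the problem.

The ingredients have well-known sources. The exponential change of variables is the basic tool of Kobylanski \cite{Kob}. The closest precedent for \eqref{idea} that we know is in Briand and Hu \cite[Proposition 1 and Theorem 5]{BH}, who use exponentials with time-dependent rates to prove an a priori bound and, for convex generators, a comparison theorem. Multiplying by the adjoint process is the usual way to solve a linear BSDE \cite{EPQ97}, and our check of its uniform integrability is Kazamaki's \cite[Theorem 2.3]{Kaz}. The separation step is the classical argument for the Fritz John rule \cite{John} and for necessity in the Neyman--Pearson lemma \cite{DW}. The formula for the derivative is also known \cite{LSX}. Our contribution is its direct derivation from \eqref{idea}.

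Section 2 states the problem and contains the whole proof. Section 3 records two consequences of the slightly stronger statement that the proof yields.

\section{Problem formulation}

\subsection{Notation}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on $(\Omega,\cF,P)$ with completed natural filtration $(\cF_t)$. Let $\mathcal T$ be the set of $[0,T]$-valued stopping times. We write $\mathcal S^\infty$ for the bounded continuous adapted real processes, and $\BMO$ for the progressively measurable $\R^d$-valued processes $Z$ with
\[
\|Z\|_{\BMO}^2:=\sup_{\tau\in\mathcal T}\Big\|E\Big[\int_\tau^T|Z(s)|^2ds\,\Big|\,\cF_\tau\Big]\Big\|_\infty<\infty .
\]
The same space is described in \cite{LSX} by an equivalent norm; see \cite[Chapter 2]{Kaz}. Products of vectors are scalar products, $I_A$ is the indicator of $A$, and $a\wedge b=\min\{a,b\}$. Relations between random quantities hold almost surely.

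\subsection{Assumptions and model formulation}

We work under Assumptions 2.1 and 2.3 of \cite{LSX}, restated below. By enlarging constants, we may use a single $C\ge1$ throughout.

\begin{assumption}\label{ass-g}
The generator $g:\Omega\times[0,T]\times\R\times\R^d\to\R$ is progressively measurable and of class $C^1$ in $(y,z)$. For all values of the arguments,
\begin{gather*}
|g(t,y,z)|\le C(1+|y|+|z|^2),\qquad |g_y(t,y,z)|\le C,\qquad |g_z(t,y,z)|\le C(1+|z|),\\
\max\big\{|g_y(t,y,z)-g_y(t,\bar y,\bar z)|,\ |g_z(t,y,z)-g_z(t,\bar y,\bar z)|\big\}\le C(|y-\bar y|+|z-\bar z|).
\end{gather*}
\end{assumption}

\begin{assumption}\label{ass-h}
The cost $h:\Omega\times\R\to\R$ is $\cF_T$-measurable in $\omega$ and of class $C^1$ in $x$, with $|h(0)|\le C$, $|h_x(x)|\le C$ and $|h_x(x)-h_x(\bar x)|\le C|x-\bar x|$ for all $x,\bar x\in\R$.
\end{assumption}

Under Assumption \ref{ass-g}, for each $\xi\in L^\infty(\cF_T)$ exactly one pair $(y,z)\in\mathcal S^\infty\times\BMO$ solves
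\begin{equation}\label{bsde}
y(t)=\xi+\int_t^Tg(s,y(s),z(s))\,ds-\int_t^Tz(s)\,dW_s,\qquad 0\le t\le T.
\end{equation}
See \cite[Theorems 2.3 and 2.6]{Kob} for existence and uniqueness, and \cite{BE,MY} for the BMO property.

\begin{definition}
With $(y,z)$ as in \eqref{bsde}, we put $\cE_g[\xi]:=y(0)$. The adjoint process of $(g,\xi)$ is the strictly positive process $\Gamma$ given by
\begin{equation}\label{adjoint}
d\Gamma(t)=g_y(t,y(t),z(t))\Gamma(t)\,dt+g_z(t,y(t),z(t))\Gamma(t)\,dW_t,\qquad\Gamma(0)=1.
\end{equation}
\end{definition}

Now take two generators $f,g$, a cost $h$, constants $\alpha,\pi_0\in\R$, and $X\le Y$ in $L^\infty(\cF_T)$. With $U=\{\xi\in L^\infty(\cF_T):X\le\xi\le Y\}$, the problem is
\begin{equation}\label{problem}
\left\{
\begin{aligned}
\inf_{\xi\in U}\ &J(\xi):=\cE_f[h(\xi)+\alpha\cE_g[\xi]]\\
\text{s.t. }&\cE_g[\xi]\le\pi_0 .
\end{aligned}\right.
\end{equation}

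\begin{remark}
In \cite{LSX} it is also assumed that $f(t,y,0)=g(t,y,0)=0$ and $\cE_g[X]<\pi_0<\cE_g[Y]$. We do not impose these conditions.
\end{remark}

\subsection{Terminal perturbation method}

The following theorem contains \cite[Theorem 2.7]{LSX}, which asserts \eqref{form} with $h_1\ge0$, $h_2\in\R$ and $h_1^2+h_2^2=1$.

\begin{theorem}\label{main}
Let Assumption \ref{ass-g} hold for $f$ and $g$, and Assumption \ref{ass-h} for $h$. Let $\xi^*$ solve \eqref{problem}. Denote by $m$ the adjoint process of $(g,\xi^*)$ and by $n$ that of $(f,h(\xi^*)+\alpha\cE_g[\xi^*])$. Then there are constants $h_1,h_2\ge0$ with $h_1^2+h_2^2=1$ and a random variable $b\in U$ such that
\begin{equation}\label{form}
\xi^*=YI_{\{H<0\}}+XI_{\{H>0\}}+bI_{\{H=0\}},
\end{equation}
where
\[
H=h_2m(T)+h_1h_x(\xi^*)n(T)+\alpha h_1m(T)E[n(T)].
\]
In addition, $h_2(\pi_0-\cE_g[\xi^*])=0$, and $h_1>0$ if $\cE_g[X]<\pi_0$.
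\end{theorem}

The proof needs one lemma.

\begin{lemma}\label{expansion}
Let $g$ satisfy Assumption \ref{ass-g} and put $K=2Ce^{7CT}$. Let $\xi,\eta\in L^\infty(\cF_T)$ with $\|\eta\|_\infty\le1/K$, and let $\Gamma$ be the adjoint process of $(g,\xi)$. Then $E[\Gamma(T)]\le e^{CT}$ and
\begin{equation}\label{estimate}
\big|\cE_g[\xi+\eta]-\cE_g[\xi]-E[\Gamma(T)\eta]\big|\le KE[\Gamma(T)\eta^2].
\end{equation}
\end{lemma}

\begin{proof}
Let $(y,z)$ and $(y+u,z+v)$ solve \eqref{bsde} with terminal values $\xi$ and $\xi+\eta$. We omit the time variable and write $A=g_y(y,z)$, $B=g_z(y,z)$. Thus $|A|\le C$ and $B\in\BMO$.

Since $e^{-\int_0^\cdot A\,ds}\,\Gamma$ is a positive local martingale, $E[\Gamma(T)]\le e^{CT}$. For $\tau\in\mathcal T$, Jensen's inequality gives
\[
E[\Gamma(T)\,|\,\cF_\tau]
=\Gamma(\tau)\,E\Big[e^{\int_\tau^T(A-\frac12|B|^2)ds+\int_\tau^TB\,dW}\,\Big|\,\cF_\tau\Big]
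\ge\Gamma(\tau)\,e^{-CT-\frac12\|B\|_{\BMO}^2}.
\]
Hence $\{\Gamma(\tau):\tau\in\mathcal T\}$ is uniformly integrable.

Put $R=g(y+u,z+v)-g(y,z)-Au-Bv$. Taylor's formula in $(y,z)$ gives $|R|\le\frac C2(|u|+|v|)^2\le Cu^2+C|v|^2$. The bound $|g_y|\le C$ and Taylor's formula in $z$ alone give $|R|\le2C|u|+\frac C2|v|^2$. Therefore
\begin{equation}\label{difference}
du=-(Au+Bv+R)\,dt+v\,dW,\qquad |R|\le2C\big(|u|\wedge u^2\big)+C|v|^2 .
\end{equation}

Now define
\[
k(t)=2Ce^{7Ct},\qquad w=\frac{e^{ku}-1}{k},\qquad\psi=\frac{e^{-ku}-1+ku}{k},
\]
so that $k'=7Ck$ and $ue^{ku}-w=e^{ku}\psi$. By It\^o's formula,
\[
dw=e^{ku}\Big(7C\psi+\frac k2|v|^2-Au-Bv-R\Big)dt+e^{ku}v\,dW.
\]
When we multiply by $\Gamma$, the covariation cancels the term $Bv$, and we obtain
\begin{equation}\label{ito}
d(\Gamma w)=\Gamma e^{ku}\Big((7C-A)\psi+\frac k2|v|^2-R\Big)dt+\Gamma\big(wB+e^{ku}v\big)dW.
\end{equation}
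The convex function $e^{-x}-1+x$ vanishes at $0$. It is at least $\frac{x^2}2-\frac{x^3}6\ge\frac{x^2}3$ for $x\le1$, and hence at least $\frac x3$ for $x\ge1$. As $k\ge1$, it follows that $\psi\ge\frac13(|u|\wedge u^2)$. Since $7C-A\ge6C$ and $k/2\ge C$, the bound in \eqref{difference} shows that the drift in \eqref{ito} is nonnegative.

Thus $w(0)\le E[\Gamma(\tau_j)w(\tau_j)]$ along a localizing sequence $\tau_j\uparrow T$ for the stochastic integral. Because $w$ is bounded, uniform integrability allows us to let $j\to\infty$. Using $x\le e^x-1$ for all $x$, and $e^x-1\le x+x^2$ for $|x|\le1$, we get
\[
\cE_g[\xi+\eta]-\cE_g[\xi]=u(0)\le w(0)\le E\Big[\Gamma(T)\frac{e^{K\eta}-1}{K}\Big]\le E[\Gamma(T)\eta]+KE[\Gamma(T)\eta^2].
\]
The triple $(-u,-v,-R)$ also satisfies \eqref{difference}, with the same $A$ and $B$. The same computation therefore gives $-u(0)\le-E[\Gamma(T)\eta]+KE[\Gamma(T)\eta^2]$, and \eqref{estimate} follows.
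\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta=\pi_0-\cE_g[\xi^*]\ge0$ and $p=h_x(\xi^*)n(T)+\alpha m(T)E[n(T)]$. Both $m(T)$ and $p$ are integrable. For $\xi\in U$ and $\rho\in(0,1]$, put $\eta=\xi-\xi^*$ and $\xi^\rho=\xi^*+\rho\eta\in U$. By Lemma \ref{expansion}, as $\rho\downarrow0$,
\begin{equation}\label{constraint}
\cE_g[\xi^\rho]=\cE_g[\xi^*]+\rho E[m(T)\eta]+O(\rho^2)\le\pi_0+\rho\big(E[m(T)\eta]-\delta\big)+O(\rho^2).
\end{equation}
Together with Assumption \ref{ass-h}, the equality in \eqref{constraint} shows that, in $L^\infty(\cF_T)$,
\[
h(\xi^\rho)+\alpha\cE_g[\xi^\rho]=h(\xi^*)+\alpha\cE_g[\xi^*]+\rho\big(h_x(\xi^*)\eta+\alpha E[m(T)\eta]\big)+O(\rho^2).
\]
Lemma \ref{expansion}, applied to $f$, then yields
\begin{equation}\label{cost}
J(\xi^\rho)=J(\xi^*)+\rho E[p\eta]+O(\rho^2).
\end{equation}

If $E[p\eta]$ and $E[m(T)\eta]-\delta$ were both negative, then by \eqref{constraint} and \eqref{cost}, $\xi^\rho$ would be feasible with $J(\xi^\rho)<J(\xi^*)$ for small $\rho$. So the convex set
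\[
D=\big\{\big(E[p(\xi-\xi^*)],\ E[m(T)(\xi-\xi^*)]-\delta\big):\xi\in U\big\}\subset\R^2
\]
does not meet the quadrant $(-\infty,0)^2$. By separation, there is a unit vector $(h_1,h_2)$ such that $h_1d_1+h_2d_2\ge h_1q_1+h_2q_2$ for all $(d_1,d_2)\in D$ and all $q_1,q_2<0$. Letting $q_i\to-\infty$ shows that $h_i\ge0$. Letting $q_1,q_2\uparrow0$ and noting that $H=h_1p+h_2m(T)$, we find
\begin{equation}\label{vi}
E[H(\xi-\xi^*)]\ge h_2\delta\ge0\qquad\text{for all }\xi\in U.
\end{equation}

Choose $\xi=YI_{\{H<0\}}+XI_{\{H\ge0\}}$. Then $H(\xi-\xi^*)\le0$, so \eqref{vi} forces $H(\xi-\xi^*)=0$ and $h_2\delta=0$. The first identity is \eqref{form} with $b=\xi^*$.

Finally, if $h_1=0$, then $h_2=1$, $\delta=0$ and $H=m(T)>0$. This gives $\xi^*=X$ and $\cE_g[X]=\pi_0$. Hence $h_1>0$ whenever $\cE_g[X]<\pi_0$.
\end{proof}

\section{Applications}

\subsection{Partial hedging and randomized tests without convexity}

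Let $\zeta\in L^\infty(\cF_T)$ be nonnegative, and consider
\begin{equation}\label{hedge}
\inf\big\{\cE_f[\zeta-\xi]\ :\ \xi\in L^\infty(\cF_T),\ 0\le\xi\le\zeta,\ \cE_g[\xi]\le\pi_0\big\}.
\end{equation}
This is the problem of partially hedging the claim $\zeta$ with capital $\pi_0$. For $\zeta=1$, it asks for a best randomized test at level $\pi_0$. For convex generators, the threshold rule below is given in \cite[Proposition 2.12]{LSX}, along with existence and sufficiency. Its necessity does not depend on convexity.

\begin{proposition}
Let $f$ and $g$ satisfy Assumption \ref{ass-g}, and let $\cE_g[0]<\pi_0<\cE_g[\zeta]$. If $\xi^*$ solves \eqref{hedge}, then $\cE_g[\xi^*]=\pi_0$ and
\[
\xi^*=\zeta I_{\{n(T)>\lambda m(T)\}}+bI_{\{n(T)=\lambda m(T)\}}
\]
for a constant $\lambda>0$ and an $\cF_T$-measurable $b$ with $0\le b\le\zeta$. Here $m$ and $n$ are the adjoint processes of $(g,\xi^*)$ and $(f,\zeta-\xi^*)$.
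\end{proposition}

\begin{proof}
Apply Theorem \ref{main} with $X=0$, $Y=\zeta$, $\alpha=0$ and $h(x)=\zeta-x$. Then $h_1>0$ and $H=h_2m(T)-h_1n(T)$. If $h_2=0$, then $H<0$ and $\xi^*=\zeta$, which is not feasible. So $h_2>0$, the constraint binds, and we may take $\lambda=h_2/h_1$.
\end{proof}

\subsection{Risk measures without cash-additivity}

The generators $f(t,y,z)=a_1y+b_1|z|^2$ and $g(t,y,z)=a_2y+b_2|z|^2$, with constant coefficients, are considered in \cite[Section 3.4]{LSX}. They satisfy Assumption \ref{ass-g}, but for $a_i\ne0$ they do not vanish identically at $z=0$. Theorem \ref{main} does not require that normalization, so it applies for all real $a_i,b_i$. If $z_1^*$ and $z_2^*$ are the $z$-components of the BSDEs defining $J(\xi^*)$ and $\cE_g[\xi^*]$, then \eqref{form} holds with
\[
dn=n\,(a_1\,dt+2b_1z_1^*\,dW),\qquad dm=m\,(a_2\,dt+2b_2z_2^*\,dW),\qquad n(0)=m(0)=1.
\]

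\end{document}
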